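# The Lowest Weak Recovery Thresholds in High-Dimensional Multi-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how few samples a Gaussian multi-index model can require for weak recovery when its labels carry no linear information about the indices. Matrix-valued spectral methods succeed once the ratio $\alpha$ of samples to dimension exceeds a link-dependent value $\alpha_c$. We prove lower bounds that hold for every estimator, whatever its running time, and for every link in a class. We then construct links on which the spectral methods meet these bounds. With $p$ indices, the lowest threshold is exactly $1/(p+1)$. With $K$ classes, it is $(1.2277\ldots+o(1))/\log K$. For polynomial links of degree $k$, it has order $k^{-2/3}$. The last two statements are uniform in the number of indices. The third rests on a sharp inequality: a real polynomial of degree $k$ in Gaussian variables retains $O(k^{2/3})$ nats about a noisy copy of its input.

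## 1 Introduction

In a multi-index model, the label of a Gaussian covariate $x_i\in\mathbb R^d$ is produced from $p$ hidden projections,
$$y_i=g(W^\top x_i),\qquad i=1,\dots,n,$$
and the task is to locate the column span of $W\in\mathbb R^{d\times p}$. Standard choices of the link $g$ include (i) phase retrieval, (ii) multi-class classifiers, (iii) polynomials and (iv) noisy regression functions.

When no function of the label correlates linearly with the covariate, recovery begins at a phase transition in $\alpha=n/d$. Troiani et al. (2024) computed its location $\alpha_c$ for approximate message passing (AMP). Defilippis et al. (2025) linearized AMP to obtain spectral methods with matrix-valued preprocessing. Krzakala, Mergny and Piccolo (2026) proved that the symmetric one reaches $\alpha_c$, and that no other bounded preprocessing does better.

These optimality statements concern one link and a restricted family of algorithms. They do not constrain the information-theoretic threshold $\alpha_{\rm IT}$, which can be much smaller than $\alpha_c$. Nor do they say how small $\alpha_c$ can be: every example of Defilippis et al. (2025) has $\alpha_c\ge1/2$, the value for phase retrieval. We therefore ask:

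> *If both the estimator and the link may be chosen freely, how far can the weak recovery threshold be lowered, and do spectral methods reach that limit?*

**Main contributions —** We answer this question for four classes of links without linear information.

| Class of links | Lowest threshold over all estimators |
|---|---|
| $p$ indices | exactly $1/(p+1)$ |
| $K$ classes, any $p$ | $(1.2277\ldots+o(1))/\log K$ |
| polynomials of degree $k$, any $p$ | $\Theta(k^{-2/3})$ |
| additive Gaussian noise, any $p$ | $\Theta(1/\log\mathrm{SNR})$ |

The lower bounds are unconditional. In each row the stated value is attained by the symmetric spectral method of Defilippis et al. (2025). Its matrix structure is essential, since the threshold with scalar preprocessing is never below $1/2$.

**Other related works —** The closest result is due to Mondelli and Montanari (2019). They bounded $\alpha_{\rm IT}$ for a given single-index channel by a second moment computation, and found the threshold $1/2$ for real phase retrieval with vanishing noise. This is the extremal model of our first row for $p=1$. Their result says nothing uniform about links that are not even, whose labels cannot be simulated from $|z|$. We know of no earlier bound for general $p$ that is uniform over links.

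Barbier et al. (2019) and Aubin et al. (2018) give variational formulas for the Bayes error of a fixed channel. Scalar spectral methods were analyzed by Lu and Li (2020) and, for several indices, by Kovačević, Zhang and Mondelli (2025). The opposite question, of how hard a link can be, is studied by Damian et al. (2024, 2025), Latourelle-Vigeant and Misiakiewicz (2026) and Defilippis et al. (2026).

We start from the conditional second moment method (Banks et al., 2018; Perry et al., 2018). The new work lies in the inequalities that control it for all links at once. Other borrowed ideas are credited where they are used.

## 2 Setting and Notations

**Notations —** We write $|v|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure on $\mathbb R^p$, and $\mathrm{MI}$ for mutual information. Logarithms are natural and $u_+=\max(u,0)$. The letters $c,C$ denote positive absolute constants, which may change between lines. In particular, they do not depend on $p$.

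**The Gaussian multi-index model —** The matrix $W$ is uniform among $d\times p$ matrices with orthonormal columns. The covariates $x_i\sim\mathsf N(0,I_d)$ are independent, and
$$z_i=W^\top x_i,\qquad y_i\sim\mathsf P(\cdot\mid z_i).$$
The channel $\mathsf P$ has values in some $\mathbb R^q$. It is known, and stays fixed as $n,d\to\infty$ with $n/d\to\alpha$. We write $\mathcal D=(x_i,y_i)_{i\le n}$ for the data and $(z,y)$ for a generic pair.

We call the channel *centered* if
$$\mathbb E[z\mid y]=0\quad\text{almost surely}.\tag{1}$$
This is the standing assumption of Defilippis et al. (2025). Without it, recovery is possible at every $\alpha>0$ (Troiani et al., 2024). Even channels are centered, and so are many others, such as $y=z_1z_2z_3$.

**Definition 2.1 (Weak recovery).** Estimators $\hat v(\mathcal D)\in\mathbb S^{d-1}$, possibly randomized, achieve weak recovery if $\limsup_d\mathbb E|W^\top\hat v|^2>0$. The threshold $\alpha_{\rm IT}$ is the infimum of the $\alpha$ at which such estimators exist.

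Only one direction has to be found, so our lower bounds also cover the stronger notions of subspace recovery. The spectral threshold is defined by
$$G(y)=\mathbb E[zz^\top-I_p\mid y],\qquad \mathcal F(M)=\mathbb E[G(y)MG(y)],\qquad \alpha_c^{-1}=\|\mathcal F\|_{\rm op}.$$
The operator $\mathcal F$ is self-adjoint for the Frobenius product. By the Perron–Frobenius theorem, its norm is an eigenvalue with a positive semidefinite eigenmatrix.

**Lemma 2.2 (Krzakala, Mergny and Piccolo, 2026, Theorems 1.5 and 1.10).** *Suppose that $G$ is not almost surely zero and that $I_p+G(y)\succeq\eta I_p$ for some $\eta>0$. Let $\Sigma_*(y)$ be the compression of $I_p+G(y)$ to the range of a positive semidefinite top eigenmatrix of $\mathcal F$ of maximal rank. Reshape a unit top eigenvector of*
$$\sum_{i\le n}\big(I-\Sigma_*(y_i)^{-1}\big)\otimes x_ix_i^\top$$
*into a matrix $\hat W$ with $d$ rows. If $\alpha>\alpha_c$, there is $\epsilon>0$ such that $\|W^\top\hat W\|_F^2\ge\epsilon$ with probability tending to one.*

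The hypothesis on $I_p+G$ can always be arranged. Replace each label, with probability $\eta$, by an independent draw from its marginal law. This multiplies $G$ by $1-\eta$ and $\alpha_c$ by $(1-\eta)^{-2}$. Sampling a column of $\hat W$ in proportion to its squared norm then gives a direction as in Definition 2.1. Hence every channel satisfies
$$\alpha_{\rm IT}\le\alpha_c,$$
and a spectral method succeeds at every $\alpha>\alpha_c$.

The best threshold for scalar preprocessing is $1/\max_{|u|=1}\mathbb E(u^\top Gu)^2$ (Kovačević, Zhang and Mondelli, 2025). Jensen's inequality shows that it is at least $1/2$. It equals $\alpha_c$ when the matrices $G(y)$ commute. A spectral threshold below $1/2$ therefore requires non-commuting $G(y)$.

## 3 Main Technical Results

### 3.1 Number of indices

**Theorem 3.1.** *Every centered channel with $p$ indices satisfies*
$$\alpha_{\rm IT}\ge\frac1{p+1}.$$
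*For the channel $y=zz^\top$, we have $\alpha_{\rm IT}=\alpha_c=1/(p+1)$.*

The same bound for $\alpha_c$ is elementary, and it explains the extremal channel. If $M\succeq0$ is a top eigenmatrix with $\|M\|_F=1$, then
$$1+\alpha_c^{-1}=\mathbb E\big\|M^{1/2}\,\mathbb E[zz^\top\mid y]\,M^{1/2}\big\|_F^2\le\mathbb E(z^\top Mz)^2=(\operatorname{Tr}M)^2+2\le p+2 .$$
Equality forces $y$ to determine $zz^\top$. An unrestricted estimator can also use all higher conditional moments, including the odd ones, which vanish for this channel. Theorem 3.1 shows that these moments never lower the threshold further. The proof is in Appendix B.

### 3.2 Number of classes

Define
$$c_\star=\max_{x>0}\frac{2(1-e^{-x})^2}{x}=0.8145\ldots\tag{2}$$
The maximizer $x_\star=1.2564\ldots$ solves $e^x=1+2x$.

**Theorem 3.2.** *Let $\mathcal C_K$ be the class of centered channels, with any number of indices, whose label takes at most $K$ values. As $K\to\infty$,*
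$$\inf_{\mathcal C_K}\alpha_{\rm IT}=\frac{1+o(1)}{c_\star\log K},\qquad \inf_{\mathcal C_K}\alpha_c=\frac{1+o(1)}{c_\star\log K}.$$

For large $K$, the labels must thus occupy $1.77\ldots$ bits per dimension in total before any direction can be found. This is not a counting bound: the one-bit channel $y=\operatorname{sign}(z)$, which is not centered, has threshold zero.

### 3.3 Polynomial and noisy links

A noiseless real label has infinite mutual information with $z$. The relevant quantity is the part that survives input noise:
$$\mathcal I=\mathrm{MI}(y;\tilde z),\qquad \tilde z=(z+\xi)/\sqrt2,\qquad \xi\sim\gamma\text{ independent of }(z,y).$$

**Theorem 3.3.** *Every centered channel satisfies $\alpha_{\rm IT}\ge c/(1+\mathcal I)$.*

**Theorem 3.4.** *If $y=g(z)$ for a polynomial $g:\mathbb R^p\to\mathbb R$ of degree at most $k$, then $\mathcal I\le Ck^{2/3}$.*

The exponent balances two effects. Under a random rotation of $z$ by an angle $\theta$, the logarithm of the slope of $g$ typically changes by $O(k\theta)$. The same rotation preserves only $O(\theta^{-2})$ digits of the quantile of $y$. The two terms agree at $\theta=k^{-1/3}$.

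**Theorem 3.5.** *For $k\ge2$, let $\mathcal P_k$ be the class of centered channels $y=g(z)$, where $g$ is a real polynomial of degree at most $k$ in any number of variables. Then*
$$ck^{-2/3}\le\inf_{\mathcal P_k}\alpha_{\rm IT}\le\inf_{\mathcal P_k}\alpha_c\le Ck^{-2/3}.$$
*Over centered channels $y=g(z)+\mathsf N(0,\sigma^2)$ with $\operatorname{Var}g(z)\le\mathrm{SNR}\cdot\sigma^2$, both infima are $\Theta(1/\log\mathrm{SNR})$ as $\mathrm{SNR}\to\infty$.*

The lower bounds here follow from Theorem 3.3, combined with Theorem 3.4 or with the capacity bound $\mathcal I\le\mathrm{MI}(y;z)\le\frac12\log(1+\mathrm{SNR})$. The polynomial upper bound and Theorem 3.3 show in turn that the order in Theorem 3.4 is optimal.

Appendix C proves the lower bounds of Theorems 3.2 and 3.3, and Appendix D proves Theorem 3.4. All the constructions are in Section 4.

### 3.4 Relation between the lower bounds

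The lower bounds share one criterion. Draw $y$, and then draw $z,z'$ independently from the conditional law of $z$ given $y$. For orthogonal $p\times p$ matrices $U,V$ and $r\in[0,1)^p$, set
$$\zeta=U^\top z,\qquad\zeta'=V^\top z',\qquad b_j=\frac{r_j}{1-r_j^2},\qquad J(r)=-\frac12\sum_j\log(1-r_j^2),$$
$$\Xi=\sum_jb_j\zeta_j\zeta_j',\qquad S=\sum_jb_j\zeta_j^2,\qquad S'=\sum_jb_j\zeta_j'^2 .$$
Both $\zeta$ and $\zeta'$ have law $\gamma$. For a centered channel,
$$\mathbb E[\zeta'\mid y,z]=\mathbb E[\zeta\mid y,z']=0.\tag{3}$$

**Proposition 3.6.** *Consider a channel with finitely many labels. Let $\nu>1$ and $r_0\in(0,1)$ satisfy $(\nu-1)r_0(1+r_0)\ge1-r_0$. Fix a function $a(y,z)\ge0$ and a number $\bar a\ge0$. Suppose that for all $U,V$ and all $r\in[0,r_0]^p$, some $\theta\in[0,1]$ satisfies*
$$\log\mathbb E\,e^{\Xi-\theta(S+S')/2-|b|^2a(y,z)}+\sum_j(\theta-r_j)b_j+\bar a|b|^2\le(\nu-1)J(r).\tag{4}$$
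*If $\alpha<1/\nu$, then for every $\delta>0$,*
$$\mathcal O_d:=\mathbb E\big\|\mathbb E[WW^\top\mid\mathcal D]\big\|_F^2\le\delta^2+p\,\mathbb P\Big(\frac1n\sum_ia(y_i,z_i)>\bar a\Big)+\epsilon_d,$$
*where $\epsilon_d\to0$ depends only on $p,\nu,r_0,\delta$ and the sequence $n(d)$.*

Every estimator satisfies $\mathbb E|W^\top\hat v|^2\le\mathcal O_d^{1/2}$. Thus $\mathcal O_d\to0$ rules out weak recovery.

## 4 Examples

The links below are even, and hence centered. To bound $\alpha_c$, it is enough to decode one direction from the label. For any unit vector $u(y)\in\mathbb R^p$,
$$\alpha_c^{-1}\ge\frac{\langle I_p,\mathcal F(I_p)\rangle}{p}=\frac{\mathbb E\operatorname{Tr}G^2}{p}\ge\frac{\mathbb E(u^\top Gu)^2}{p}\ge\frac{\big(\mathbb E\langle u(y),z\rangle^2-1\big)^2}{p}.\tag{5}$$
Details of the last three examples are in Appendix E.

**Indices up to a common sign.** For $y=zz^\top$, Wick's formula gives $\mathcal F(M)=M^\top+(\operatorname{Tr}M)I_p$. Hence $\alpha_c=1/(p+1)$. A Borel injection into $\mathbb R$ makes the label scalar without changing either threshold.

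**A $K$-class teacher.** Take $p=\lceil2\log K/x_\star\rceil$ and
$$y=j(z):=\arg\max_{j\le K}|\langle u_j,z\rangle|.$$
For suitable unit vectors $u_1,\dots,u_K$, we have $\alpha_c^{-1}\ge(c_\star-o(1))\log K$.

**A noisy teacher.** The link $g(z)=\sigma j(z)$ with $K=\lfloor\sqrt{\mathrm{SNR}}\rfloor$ has $\alpha_c\le C/\log\mathrm{SNR}$ for large $\mathrm{SNR}$.

**A polynomial teacher.** For large $p$ there are $K=e^{O(p)}$ unit vectors and a univariate polynomial $\chi$ of degree $O(p^{3/2})$ such that
$$g(z)=\sum_{j\le K}j\,\chi\big(\langle u_j,z\rangle^2-\tfrac12|z|^2\big)$$
has $\alpha_c\le C/p$. Taking $p$ of order $k^{2/3}$ gives the upper bound of Theorem 3.5 for large $k$. The link $g(z)=z^2$ covers bounded $k$.

On the first, second and fourth examples, scalar preprocessing needs more samples than matrix preprocessing by factors of at least $(p+1)/2$, $(c_\star/2-o(1))\log K$ and $ck^{2/3}$.

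## 5 Conclusion and Perspectives

Additional indices can make weak recovery easier than in any centered single-index model. We have determined by how much, in terms of the number of indices, the number of classes, the degree and the noise level. At these extremes, unlimited computation does not improve on matrix-valued spectral methods. This holds exactly for the first class, to leading order for the second, and up to constants for the other two.

We have not found the leading constant in Theorem 3.5, or the exact value of $\inf_{\mathcal C_K}\alpha_{\rm IT}$ for fixed $K$. Our bounds are uniform in $p$, but $p$ is fixed as $d\to\infty$. Letting it grow with $d$ would require a new version of Proposition 3.6.

## A Proof of Proposition 3.6

Let $W'$ be a sample from the posterior and put $R=W^\top W'$. Then $\mathcal O_d=\mathbb E\|R\|_F^2\le\delta^2+p\,\mathbb P(\|R\|_F>\delta)$.

Let $\mathbb Q$ be the law under which the covariates, the labels, $W$ and $W'$ are independent, with their original marginals. Put
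$$\mathcal L(W)=\prod_i\frac{\mathsf P(y_i\mid W^\top x_i)}{\mathbb P(y_i)},\qquad\bar{\mathcal L}=\int\mathcal L(W)\,dW .$$
The true law of $(\mathcal D,W,W')$ has density $\mathcal L(W)\mathcal L(W')/\bar{\mathcal L}$ with respect to $\mathbb Q$. Also, $\mathbb P(\bar{\mathcal L}\le1/d)\le1/d$.

Write $z_i'=W'^\top x_i$ and fix $\eta>0$. Let $\mathcal E$ be the event that both $\frac1n\sum z_iz_i^\top$ and $\frac1n\sum z_i'z_i'^\top$ are within $\eta$ of $I_p$ in operator norm, and that $\frac1n\sum a(y_i,z_i)\le\bar a$. The two covariance conditions fail with probability $o(1)$, uniformly in the channel, because $(\mathcal D,W')$ has the law of $(\mathcal D,W)$. Moreover,
$$\mathbb P(\|R\|_F>\delta)\le\frac1d+\mathbb P(\mathcal E^c)+d\,\mathbb E_{\mathbb Q}\big[\mathcal L(W)\mathcal L(W')\mathbf 1_{\mathcal E}\mathbf 1_{\|R\|_F>\delta}\big].\tag{6}$$

Condition on $W,W'$, and write $R=U\operatorname{diag}(r)V^\top$. Under $\mathbb Q$, each pair $(z_i,z_i')$ has density $\kappa_R$ with respect to $\gamma\otimes\gamma$, where
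$$\log\kappa_R=J(r)+\sum_j\Big[\omega(r_j)\frac{\zeta_j^2+\zeta_j'^2}{2}-b_j\frac{(\zeta_j-\zeta_j')^2}{2}\Big],\qquad\omega(t)=\frac t{1+t}.$$
By Bayes' rule, the conditional expectation of $\mathcal L(W)\mathcal L(W')\mathbf 1_{\mathcal E}$ equals
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_i\kappa_R(z_i,z_i')\Big],\tag{7}$$
where the $(y_i,z_i,z_i')$ are now independent copies of the triple of Section 3.4.

Let $\bar r_j=\min(r_j,r_0)$. Define $\bar b,\theta,\Xi_i,S_i,S_i'$ from $\bar r$. Replacing $b_j$ by $\bar b_j$ in the last term of $\log\kappa_R$ can only increase it. Since $\bar b_j=\omega(\bar r_j)+\bar r_j\bar b_j$, on $\mathcal E$ we obtain
$$\begin{aligned}\frac1n\sum_i\log\kappa_R(z_i,z_i')\le{}&J(r)+\sum_j\big[\omega(r_j)-\omega(\bar r_j)\big]+\sum_j(\theta-\bar r_j)\bar b_j+\bar a|\bar b|^2\\&+\frac1n\sum_i\Big[\Xi_i-\frac\theta2(S_i+S_i')-|\bar b|^2a(y_i,z_i)\Big]+O(\eta).\end{aligned}$$
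The implied constant depends only on $p$ and $r_0$.

The condition on $r_0$ gives $\omega'(t)\le(\nu-1)t/(1-t^2)$ for $t\ge r_0$. Thus the first sum is at most $(\nu-1)(J(r)-J(\bar r))$. Applying (4) at $\bar r$ bounds (7) by $\exp(n\nu J(r)+O(\eta n))$.

Under $\mathbb Q$, the matrix $R$ is a $p\times p$ corner of a Haar orthogonal matrix. For $d\ge2p$, its density on $\{\|R\|_{\rm op}<1\}$ is proportional to
$$\det(I-RR^\top)^{(d-2p-1)/2}=e^{-(d-2p-1)J(r)}$$
(Eaton, 1989). The normalizing factor is $O_p(d^{p^2/2})$, as one sees by integrating over $\|R\|_F\le d^{-1/2}$. Since $J(r)\ge\|R\|_F^2/2$ and $\alpha\nu<1$, the last term of (6) is at most
$$d^{O_p(1)}\exp\big(-(d-2p-1-\nu n)\delta^2/2+O(\eta n)\big).$$
This tends to zero when $\eta$ is small enough. ∎

**General labels.** Let $y^{(\ell)}$ be the cell containing $y$ in a nested sequence of finite partitions that generates the Borel sets. If $y$ is centered, so is each $y^{(\ell)}$. For fixed $d$, martingale convergence shows that the corresponding values of $\mathcal O_d$ converge to that of $y$. Since $\epsilon_d$ does not depend on the channel, we may apply the proposition to $y^{(\ell)}$ and let $\ell\to\infty$ before $d\to\infty$.

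## B Proof of Theorem 3.1

We compare an arbitrary centered channel with the extremal one, for which $z'=\pm z$. The comparison refines the chord argument of Hoeffding (1963), so that the linear term has zero expectation by (3).

**Lemma B.1.** *Let $0\le\theta\le3/7$. Put $F(s)=e^{-\theta s}\cosh s$ and $H(s)=e^{-\theta s}\sinh(s)/s$. If $s,s'\ge0$ and $|w|\le\bar s:=(s+s')/2$, then*
$$e^{w-\theta\bar s}\le\frac{F(s)+F(s')}2+w\,\frac{H(s)+H(s')}2 .$$

*Proof.* We may assume $\bar s>0$. Convexity in $w$ gives $e^{w-\theta\bar s}\le F(\bar s)+wH(\bar s)$. Write $\Delta f=\frac12(f(s)+f(s'))-f(\bar s)$. It suffices to prove $0\le\bar s\,\Delta H\le\Delta F$.

We have
$$2F(s)=e^{(1-\theta)s}+e^{-(1+\theta)s},\qquad2H(s)=\int_{-1-\theta}^{1-\theta}e^{ts}\,dt .$$
Set $A=(1-\theta)\bar s$ and $B=(1+\theta)\bar s$, so that $B\le5A/2$. Set $\beta=|s-s'|/(2\bar s)\le1$ and $\phi(t)=\cosh(\beta t)-1$. Then
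$$2\Delta F=e^A\phi(A)+e^{-B}\phi(B),\qquad2\bar s\,\Delta H=\int_{-B}^Ae^t\phi(t)\,dt\ge0 .$$
After integration by parts on $[0,A]$, the remaining inequality reads
$$\int_0^Be^{-t}\phi(t)\,dt-e^{-B}\phi(B)\le\int_0^Ae^t\phi'(t)\,dt.\tag{8}$$

Suppose $B\le3/2$. We have $\phi(t)\le(t/B)^2\phi(B)$ on $[0,B]$, and
$$\int_0^Bt^2e^{-t}dt=2e^{-B}\big(e^B-1-B-B^2/2\big)\le B^2e^{-B}.$$
The last step holds because $(e^B-1-B-B^2/2)/B^2$ is increasing and is below $0.39$ at $B=3/2$. So the left side of (8) is nonpositive.

Suppose $B>3/2$, so that $A>3/5$. By (2),
$$e^{-t}\phi(t)\le\beta^2e^{-t}(\cosh t-1)=\tfrac12\beta^2(1-e^{-t})^2\le\tfrac14c_\star\beta^2t .$$
The left side of (8) is then at most $c_\star\beta^2B^2/8\le0.64\,\beta^2A^2$. Since $\phi'(t)\ge\beta^2t$, the right side is at least $\beta^2(A^2/2+A^3/3)\ge0.7\,\beta^2A^2$. ∎

We now verify (4) with $\nu=p+1$, $r_0=3/7$, $a=\bar a=0$ and $\theta=\max_jr_j$. The condition on $r_0$ holds because $30p/49\ge4/7$.

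Apply Lemma B.1 to $(w,s,s')=(\Xi,S,S')$. All terms are integrable, since $(1-\theta)b_j\le r_j/(1+r_j)\le3/10$. By (3), $\mathbb E[\Xi H(S)]=\mathbb E[\Xi H(S')]=0$. Therefore
$$\mathbb E\,e^{\Xi-\theta(S+S')/2}\le\mathbb EF(S)=\frac12\sum_\pm\prod_j(1+2\theta b_j\pm2b_j)^{-1/2}.$$
The right side no longer depends on the channel.

Write $r_j=\tanh t_j$ and $\eta_j=(\theta-r_j)b_j\ge0$. Then $1+2\theta b_j\pm2b_j=e^{\pm2t_j}+2\eta_j$. The product of these two numbers is at least $(1+2\eta_j)^2$, and their ratio lies in $[1,e^{4t_j}]$. Hence
$$\mathbb EF(S)\le\cosh\Big(\sum_jt_j\Big)\prod_j(1+2\eta_j)^{-1/2}.$$
Put $f=\log\cosh$, so that $J(r)=\sum_jf(t_j)$. Since $\eta-\frac12\log(1+2\eta)\le\eta^2$, inequality (4) follows once we show
$$\sum_j\eta_j^2+f\Big(\sum_jt_j\Big)\le p\sum_jf(t_j).\tag{9}$$

Let $\bar t$ and $t_{\max}$ be the mean and the maximum of the $t_j$. As $f(t)/t^2$ decreases on $(0,\infty)$, we have $f(p\bar t)\le p^2f(\bar t)$. On $[0,t_{\max}]$ we have $f''\ge1-\theta^2\ge40/49$. It follows that
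$$p\sum_jf(t_j)-f(p\bar t)\ge\frac{20}{49}\,p\sum_j(t_j-\bar t)^2=\frac{20}{49}\sum_{i<j}(t_i-t_j)^2\ge\frac{20}{49}\sum_j(t_{\max}-t_j)^2 .$$
Concavity of $\tanh$ gives $\theta-r_j\le(1-r_j^2)(t_{\max}-t_j)$. Hence $\eta_j^2\le\frac9{49}(t_{\max}-t_j)^2$, which proves (9).

Proposition 3.6 and its extension to general labels give $\alpha_{\rm IT}\ge1/(p+1)$. The first example of Section 4 gives equality. ∎

## C Proofs of the Lower Bounds in Theorems 3.2 and 3.3

### C.1 A tail bound

**Lemma C.1.** *Let $\zeta$ and $\zeta'$ each have law $\gamma$. Let $\iota$ be a random variable such that*
$$\mathbb P\big((\zeta,\zeta')\in A,\ \iota\le u\big)\le e^u(\gamma\otimes\gamma)(A)\quad\text{for all }A,u.\tag{10}$$
*For a unit vector $m\in\mathbb R_+^p$, put $\Gamma=\sum_jm_j\zeta_j\zeta_j'$ and $Y=|\Gamma|\,\mathbf 1\{|\Gamma|>20\sqrt{\iota_+}\}$. Then*
$$\mathbb Ee^{\lambda Y}\le Ce^{C\lambda^2}\qquad\text{for }0\le\lambda\le\frac1{20\|m\|_\infty}.$$

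*Proof.* Order the $m_j$ decreasingly. Fix $t\ge1$ and let $u(t)=\min(t^2,t/\|m\|_\infty)\ge1$. As in Montgomery-Smith (1990), split $\Gamma$ into the terms $j\le t^2$ and the terms $j>t^2$.

For weights $w_j\ge0$, Laurent and Massart (2000) give
$$\mathbb P\Big(\sum_jw_j(\zeta_j^2-1)\ge2|w|\sqrt u+2\|w\|_\infty u\Big)\le e^{-u}.$$
Now $\sum_{j\le t^2}m_j\le t$ and $|\zeta_j\zeta_j'|\le(\zeta_j^2+\zeta_j'^2)/2$. So the first part exceeds $5t$ in absolute value with probability at most $2e^{-u(t)}$.

In the second part, $m_j\le1/t$. Under $\gamma\otimes\gamma$, its moment generating function at $t/2$ is $\prod_j(1-t^2m_j^2/4)^{-1/2}\le e^{t^2/4}$. It therefore exceeds $5t$ in absolute value on a set of product measure at most $2e^{-2t^2}$. By (10),
$$\mathbb P(|\Gamma|>10t,\ \iota\le t^2)\le4e^{-u(t)}.$$

If $10\cdot2^\ell t<Y\le20\cdot2^\ell t$, then $\iota\le(2^\ell t)^2$. Sum over $\ell\ge0$, using $u(2^\ell t)\ge2^\ell u(t)$. This gives $\mathbb P(Y>10t)\le8e^{-u(t)}$, and integration proves the lemma. ∎

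Condition (10) holds whenever $\zeta,\zeta'$ are independent given $y$, and the density of $\zeta$ given $y$ with respect to $\gamma$ is at most $e^{\iota(y,\zeta)}$.

### C.2 Proof of Theorem 3.3

Assume $\mathcal I<\infty$, and first suppose that there are finitely many labels. Add independent noises to $z,z'$ to obtain $\tilde z,\tilde z'$. Let $e^\iota$ be the density of $\tilde z$ given $y$ with respect to $\gamma$, evaluated at $\tilde z$. Then $\mathbb E\iota=\mathcal I$ and $\mathbb E\iota_+\le\mathcal I+1$. We choose
$$\theta=0,\qquad r_0=1/100,\qquad a(y,z)=1600\,\mathbb E[\iota_+\mid y,z],\qquad\bar a=1600(\mathcal I+2).$$

For $b\ne0$, set $m=b/|b|$ and $\tau=2|b|$. Define $\Gamma$ and $Y$ from the pair $(U^\top\tilde z,V^\top\tilde z')$. Then $\mathbb E[\tau\Gamma\mid y,z,z']=\Xi$, so Jensen's inequality gives
$$\mathbb Ee^{\Xi-|b|^2a}\le\mathbb Ee^{\tau\Gamma-400\tau^2\iota_+}.$$
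On $\{Y=0\}$, use $e^{w-w^2}\le1+w+w^2$ with $w=\tau\Gamma$. On $\{Y>0\}$, use $e^w\le1+w+w^2e^{|w|}$. Together these yield
$$e^{\tau\Gamma-400\tau^2\iota_+}\le1+\tau\Gamma+400\tau^2\iota_++\tau^2Y^2e^{\tau Y}.$$

Centering gives $\mathbb E\Gamma=0$. Since $\tau\|m\|_\infty\le1/40$, Lemma C.1 gives
$$\mathbb EY^2e^{\tau Y}\le C\,\mathbb Ee^{(\tau+1/40)Y}\le Ce^{C\tau^2}.$$
Using $\log(1+u+C\tau^2e^{C\tau^2})\le u+2C\tau^2$ for $u\ge0$, the left side of (4) is at most $C(1+\mathcal I)|b|^2$. As $|b|^2\le3J(r)$, the hypotheses of Proposition 3.6 hold with $\nu=C(1+\mathcal I)$. The law of large numbers makes the probability in its conclusion vanish, because $\mathbb Ea<\bar a$.

For general labels, apply this argument to $y^{(\ell)}$ with the same $\nu$ and $\bar a$. The densities $e^{\iota_\ell}$ are conditional expectations of $e^\iota$ under the product of the marginals of $y$ and $\tilde z$. Hence $\iota_\ell\to\iota$ almost surely. Convexity of $u(\log u)_+$ gives $\mathbb E(\iota_\ell)_+\le\mathbb E\iota_+$.

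By the lemmas of Fatou and Scheffé, $(\iota_\ell)_+\to\iota_+$ in $L^1$, and so $a_\ell\to a$ in $L^1$. For fixed $n$, the probability in Proposition 3.6 thus has upper limit at most $\mathbb P(\frac1n\sum_ia(y_i,z_i)\ge\bar a)$. This tends to zero with $n$. ∎

### C.3 Proof of the lower bound in Theorem 3.2

Put $L=\log K$. All limits in this subsection are as $K\to\infty$, uniformly in $p$, the channel, $U$, $V$ and $m$.

Let $\Gamma=\sum_jm_j\zeta_j\zeta_j'$, now without added noise. Condition (10) holds with $\iota=-\log\mathbb P(y)$, and $\mathbb P(\iota>L+u)\le e^{-u}$. We have $|\Gamma|\le20\sqrt L+20\sqrt{(\iota-L)_+}+Y$. Lemma C.1 and Cauchy–Schwarz therefore give
$$\mathbb Ee^{\lambda|\Gamma|}\le Ce^{20\lambda\sqrt L+C\lambda^2}\qquad\text{for }0\le\lambda\le\frac1{40\|m\|_\infty}.\tag{11}$$

The sharp constant comes from the next lemma. It is a version for subspaces of the reverse water-filling bound of rate–distortion theory (Cover and Thomas, 2006).

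**Lemma C.2.** *Let $M\succeq0$ have size at most $L^{5/4}$ and satisfy $\|M\|_F\le1$. Let $P_1,\dots,P_K$ be deterministic orthogonal projections of rank at most $N=\lceil\sqrt L\rceil$. For a standard Gaussian vector $\zeta$, with probability $1-o(1)$,*
$$\max_{i\le K}|P_iM^{1/2}\zeta|^2\le\sqrt{c_\star L}+O(L^{1/4}).$$

*Proof.* Let $\lambda=4\sqrt{L/c_\star}$ and $D=(\lambda M-I)_++L^{-2}I$. The matrix $I+D-\lambda M^{1/2}P_iM^{1/2}$ is at least $L^{-2}I$. It is a perturbation of rank at most $N$ of $I+D$, whose norm is at most $\lambda+2$. By interlacing, its determinant is at least $\det(I+D)e^{-O(N\log L)}$. Consequently,
$$\mathbb E\exp\Big(\tfrac12\lambda|P_iM^{1/2}\zeta|^2-\tfrac12\zeta^\top D\zeta\Big)\le\det(I+D)^{-1/2}e^{O(N\log L)}.$$
Also, $\operatorname{Var}(\zeta^\top D\zeta)=2\|D\|_F^2=O(L)$. Markov's inequality, a union bound and Chebyshev's inequality give, with probability $1-o(1)$,
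$$\lambda\max_i|P_iM^{1/2}\zeta|^2\le2L+\operatorname{Tr}D-\log\det(I+D)+O(L^{3/4}).$$

For $u\ge1$ and $\rho=1-1/u$, definition (2) says that $\log u\ge2\rho^2/c_\star$. Hence
$$u-1-\log u\le u\rho-2\rho^2/c_\star\le c_\star u^2/8 .$$
Apply this to the eigenvalues of $\lambda M$ that exceed one. We get $\operatorname{Tr}D-\log\det(I+D)\le c_\star\lambda^2/8+1$. Finally, $2L/\lambda+c_\star\lambda/8=\sqrt{c_\star L}$. ∎

**Lemma C.3.** *For every $\epsilon>0$, $\mathbb P\big(|\Gamma|>(\sqrt{c_\star}+\epsilon)\sqrt L\big)\to0$.*

*Proof.* Order the $m_j$ decreasingly. Write $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1$ contains the terms $j\le L^{5/4}$. Let $M_1,M_2$ be the corresponding diagonal matrices, so that $\|M_2\|_{\rm op}^2\le L^{-5/4}$.

*The small coefficients.* Let $\Sigma=\mathbb E[\zeta\zeta^\top\mid y]$, and define $\Sigma'$ likewise. Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalues above $2$. Then
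$$\tfrac14\operatorname{Tr}(P\Sigma)\le\log\mathbb E\big[e^{|P\zeta|^2/4}\mid y\big]\le\iota+\tfrac12\operatorname{rank}P .$$
Thus $\Sigma\preceq2I+E$ for some $E\succeq0$ with $\operatorname{Tr}E\le4\iota$. The same holds for $\Sigma'$. It follows that
$$\mathbb E\Gamma_2^2=\mathbb E\operatorname{Tr}(\Sigma M_2\Sigma'M_2)\le4+16L^{-5/4}\,\mathbb E(\iota+\iota^2)=O(L^{3/4}).$$

*The large coefficients.* Write $\Gamma_1=\langle v,v'\rangle$, with $v=M_1^{1/2}\zeta$ and $v'=M_1^{1/2}\zeta'$. Let $B_y,B_y'$ be the conditional second moment matrices of $v,v'$. Let $P_y$ project onto the top $N$ eigenvectors of $B_y$, or onto the whole space if its dimension is smaller. Then
$$\mathbb E\langle(I-P_y)v,v'\rangle^2\le\frac{\mathbb E[\operatorname{Tr}B_y\operatorname{Tr}B_y']}N\le\frac{\mathbb E|v|^4}N\le\frac{L^{5/4}+2}N=O(L^{3/4}).$$
The remaining term is at most $|P_yv|\,|P_yv'|$ in absolute value. There are at most $K$ projections $P_y$, so Lemma C.2 applies to both factors. ∎

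We verify (4) with $\theta=0$, $a=\bar a=0$ and $r_0=L^{-1/2}$. For $b\ne0$, take $m=b/|b|$, $t=|b|\sqrt L$ and $Z=\Gamma/\sqrt L$, so that $\Xi=tZ$. We claim that
$$\log\mathbb Ee^{tZ}\le(c_\star+o(1))\,t^2/2.\tag{12}$$

Since $\max_jb_j\le1/40$ for large $K$, inequality (11) bounds the left side by $C+20t+Ct^2/L$. This proves (12) for $t\ge T$, where $T$ is an absolute constant.

For $0<t\le T$, let $\bar Z$ be $Z$ clipped to $[-\sqrt{c_\star},\sqrt{c_\star}]$. By Lemma C.3, $Z-\bar Z\to0$ in probability. By (11), every fixed exponential moment of $|Z|$ stays bounded. As $\mathbb EZ=0$, we get $\mathbb E\bar Z=o(1)$.

The function $\varphi_t(u)=(e^{tu}-1-tu)/t^2$ is convex, and $|\varphi_t'(u)|\le|u|e^{T|u|}$. Bounding it by its chord gives, uniformly in $t\le T$,
$$\mathbb E\varphi_t(Z)\le\mathbb E\varphi_t(\bar Z)+o(1)\le\frac{\cosh(t\sqrt{c_\star})-1}{t^2}+o(1).$$
Thus $\mathbb Ee^{tZ}\le\cosh(t\sqrt{c_\star})+o(1)t^2$, which proves (12).

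Finally, $|b|^2/2\le J(r)/(1-1/L)^2$. So (4) holds with $\nu=(c_\star+o(1))L$, and this $\nu$ satisfies the condition on $r_0$. Proposition 3.6 completes the proof. ∎

## D Proof of Theorem 3.4

Following Kane (2011), we restrict $g$ to random circles, on which it becomes a trigonometric polynomial. We use two known inequalities.

- **Anti-concentration** (Carbery and Wright, 2001). If $Q$ is a polynomial of degree at most $k$ in standard Gaussian variables and $\mathbb EQ^2=1$, then $\mathbb P(|Q|\le\epsilon)\le Ck\epsilon^{1/k}$.
- **Hypercontractivity** (see O'Donnell, 2014). If $z,z'$ are standard Gaussian vectors with correlation $\rho\in[0,1]$, then $\mathbb P(z\in A,\ z'\in A)\le\gamma(A)^{2/(1+\rho)}$.

### D.1 Growth of trigonometric polynomials

**Lemma D.1.** *Let $f\not\equiv0$ be a trigonometric polynomial of degree at most $k$, and let $t$ be uniform on $[0,2\pi)$. For $0<\theta\le1/2$ and $\lambda>0$,*
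$$\mathbb P\Big(\sup_{|s|\le\theta}|f(t+s)|>e^\lambda|f(t)|\Big)\le\frac{Ck\theta}\lambda .$$

*Proof.* Write $|f(t)|=|Q(e^{it})|$, where $Q$ is an algebraic polynomial of degree at most $2k$. Replacing a factor $w-w_j$ by $1-\bar w_jw$ preserves the modulus on the unit circle. We may therefore assume that all zeros satisfy $|w_j|\ge1$.

Put $r=1-\theta$. For $|w|=1$,
$$|rw-w_j|^2-r|w-w_j|^2=(1-r)(|w_j|^2-r)\ge0 .$$
Hence
$$D(t):=\log|Q(re^{it})|-\log|Q(e^{it})|+2k\theta\ge0 .$$
By Jensen's formula, $\mathbb ED(t)=2k\theta$.

The function $\Psi(w)=2k-wQ'(w)/Q(w)$ has real part at least $k$ in the open disc, because $\operatorname{Re}\frac w{w-w_j}\le\frac12$. In particular, $|wQ'/Q|\le3|\Psi|$.

We next use the classical argument for Kolmogorov's weak-type inequality. For $u>0$, the harmonic function $\operatorname{Re}\frac\Psi{\Psi+u}$ is nonnegative, and is at least $1/2$ where $|\Psi|\ge u$. Its value at zero is at most $2k/u$. Therefore $\mathbb P(|\Psi(re^{it})|\ge u)\le4k/u$.

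The Schwarz–Pick lemma gives $|\Psi'|\le2\operatorname{Re}\Psi/(1-r^2)\le2|\Psi|/\theta$ on $|w|=r$. So $|\Psi|$ changes by a factor of at most $e^2$ over an angle $\theta$. Compare $e^{i(t+s)}$ with $e^{it}$ by passing through the circle of radius $r$. For $|s|\le\theta$, this gives
$$\log|f(t+s)|-\log|f(t)|\le D(t)+3e^2\theta\,|\Psi(re^{it})| .$$
Each of the two terms exceeds $\lambda/2$ with probability at most $Ck\theta/\lambda$. ∎

### D.2 The two entropies

We may assume that $g$ is not constant, so that the law $\mu$ of $y$ has a density. Take an independent $z^\perp\sim\gamma$ and set
$$y(t)=g(z\cos t+z^\perp\sin t).$$
This is a stationary random trigonometric polynomial of degree at most $k$, with $y(0)=y$. Its slope $\dot y(0)=\langle\nabla g(z),z^\perp\rangle$ is a nonzero polynomial of degree at most $k$ in $(z,z^\perp)$.

Rescale $g$ so that $\mathbb E\dot y(0)^2=1$. Anti-concentration gives $\mathbb E\big|\log|\dot y(0)|\big|\le Ck^2$. Writing $\mathsf h$ for differential entropy, we will show that
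$$\mathsf h(y\mid\tilde z)\ge\mathbb E\log|\dot y(0)|-\log k,\qquad\mathsf h(y)\le\mathbb E\log|\dot y(0)|+Ck^{2/3}.\tag{13}$$
Both entropies are then finite, and subtracting them proves the theorem.

**The conditional entropy.** Represent
$$z=\big(\tilde z+w_1\cos\varphi+w_2\sin\varphi\big)/\sqrt2,$$
where $\tilde z,w_1,w_2\sim\gamma$ and the uniform angle $\varphi$ are independent. Given $(\tilde z,w_1,w_2)$, the label is almost surely a nonconstant trigonometric polynomial in $\varphi$ of degree at most $k$. It takes each value at most $2k$ times. The change of variables formula for entropy gives
$$\mathsf h(y\mid\tilde z)\ge\mathsf h(y\mid\tilde z,w_1,w_2)\ge\log(2\pi)+\mathbb E\log|\partial_\varphi y|-\log(2k).$$
Since $\partial_\varphi y$ has the law of $\dot y(0)/\sqrt2$, the first half of (13) follows.

**The unconditional entropy.** The function
$$q(u)=\sum_{j\in\mathbb Z}\frac1{4(1+j^2)}\cdot\frac{\mu([u-e^j,u+e^j])}{2e^j}$$
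has integral at most one, so $\mathsf h(y)\le-\mathbb E\log q(y)$. We may bound $q$ from below by any one of its terms. For every integrable random integer $j$, even one depending on $y$, this gives
$$\mathsf h(y)\le\mathbb E\Big[j+\log\big(8(1+j^2)\big)-\log\mu([y-e^j,y+e^j])\Big].\tag{14}$$

Put $\theta_\ell=2^{-\ell}k^{-1/3}$. Let $\ell_*$ be the first $\ell\ge1$ such that
$$\sup_{|s|\le\theta_\ell}|\dot y(s)|\le e^{\theta_\ell^{-2}}|\dot y(0)| .$$
Stationarity and Lemma D.1 give $\mathbb P(\ell_*>\ell)\le Ck\theta_\ell^3=C8^{-\ell}$. Choose
$$j=\big\lceil\log|\dot y(0)|+\theta_{\ell_*}^{-2}\big\rceil .$$
Then $|y(\theta_{\ell_*})-y|\le e^j$. If $\Phi$ is the distribution function of $\mu$, the last term in (14) is therefore at most $N_{\ell_*}$, where
$$N_\ell=-\log\big|\Phi(y(\theta_\ell))-\Phi(y)\big| .$$

The variable $\Phi(y)$ is uniform on $[0,1]$. For $\epsilon\le1$, two points of $[0,1]$ within distance $\epsilon$ lie together in one of at most $2/\epsilon$ fixed intervals of length $2\epsilon$. Hypercontractivity with $\rho=\cos\theta_\ell$ gives
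$$\mathbb P\big(N_\ell\ge\log(1/\epsilon)\big)\le\frac2\epsilon(2\epsilon)^{2/(1+\rho)}\le8\epsilon^{\tan^2(\theta_\ell/2)}\le8\epsilon^{\theta_\ell^2/4}.$$
Hence $(\mathbb EN_\ell^4)^{1/4}\le C\theta_\ell^{-2}$. By Hölder's inequality,
$$\mathbb E\big[\theta_{\ell_*}^{-2}+N_{\ell_*}\big]\le C\sum_{\ell\ge1}\theta_\ell^{-2}\,\mathbb P(\ell_*=\ell)^{3/4}\le Ck^{2/3}\sum_{\ell\ge1}2^{-\ell/4}\le Ck^{2/3}.$$
Finally, $\mathbb E|j|\le Ck^2$, so $\mathbb E\log(1+j^2)\le2\log(1+\mathbb E|j|)\le C\log(2k)$. Substituting into (14) proves the second half of (13). ∎

## E Details on Examples

Let $u$ be uniform on $\mathbb S^{p-1}$ and let $e$ be a fixed unit vector. The variable $\beta=\langle u,e\rangle^2$ has density proportional to $t^{-1/2}(1-t)^{(p-3)/2}$. As $p\to\infty$, this has two consequences:

1. For fixed $t\in(0,1)$, $\mathbb P(\beta>t)=(1-t)^{p/2+o(p)}$.
2. Given $\beta>1/2$, the variable $p(\beta-1/2)$ converges in law to a standard exponential.

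We use Shannon's random coding argument. Draw $u_1,\dots,u_K$ independently and uniformly on the sphere. Given $z$, the variables $\beta_j=\langle u_j,z\rangle^2/|z|^2$ are independent copies of $\beta$.

### E.1 The $K$-class and noisy teachers

Let $p=\lceil2\log K/x_\star\rceil$. For each fixed $t<1-e^{-x_\star}$, we have $K\,\mathbb P(\beta>t)\to\infty$. Averaging over the $u_j$ shows that some choice of them satisfies
$$\mathbb E\max_j\langle u_j,z\rangle^2\ge(1-e^{-x_\star}-o(1))\,p .$$
Apply (5) with $u(y)=u_y$. It gives
$$\alpha_c^{-1}\ge(1-o(1))\,p\,(1-e^{-x_\star})^2=(c_\star-o(1))\log K .$$
With Appendix C.3 and $\alpha_{\rm IT}\le\alpha_c$, this proves Theorem 3.2.

For the noisy teacher, $\operatorname{Var}g\le\sigma^2K^2\le\mathrm{SNR}\cdot\sigma^2$. Rounding $y/\sigma$ returns $j(z)$ with probability at least $1/3$, independently of $z$. The resulting decoder has $\mathbb E\langle u(y),z\rangle^2\ge cp$. Thus (5) gives $\alpha_c\le C/\log\mathrm{SNR}$ for large $\mathrm{SNR}$.

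### E.2 The polynomial teacher

Take $K=\lfloor1/\mathbb P(\beta>1/2)\rfloor=e^{O(p)}$. Let $\mathcal A$ be the event that the following three conditions hold:

- $|z|^2\in[p/2,2p]$;
- exactly one index $j_*$ has $\beta_{j_*}>1/2$;
- $p(\beta_{j_*}-1/2)\in[1,2]$.

Its probability tends to $e^{-1}(e^{-1}-e^{-2})>1/20$. For large $p$, we can therefore fix the $u_j$ so that $\gamma(\mathcal A)\ge1/20$. On $\mathcal A$, the quadratic form $t_j=\langle u_j,z\rangle^2-|z|^2/2$ lies in $[1/2,4]$ for $j=j_*$, and in $[-p,0]$ for every other $j$.

We separate these intervals with a Chebyshev polynomial, as in Nisan and Szegedy (1994). Let $m=\lceil\sqrt p\rceil$ and $\psi(t)=T_m(1+2t/p)$. On $[-p,0]$ we have $|\psi|\le1$. For $s\ge0$,
$$1+m^2s\le T_m(1+s)\le\cosh(m\sqrt{2s}),$$
so $2\le\psi\le\cosh8$ on $[1/2,4]$.

Let $v$ be the increasing affine map from $[-1,\cosh8]$ onto $[0,1]$. Define
$$\chi(t)=\sum_{i\ge Nv(3/2)}\binom Ni\,v(\psi(t))^i\,\big(1-v(\psi(t))\big)^{N-i}.$$
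By Hoeffding's inequality, $\chi$ is within $e^{-cN}$ of $0$ on $[-p,0]$, and within $e^{-cN}$ of $1$ on $[1/2,4]$. Some $N=O(p)$ makes this error at most $K^{-3}$.

The polynomial $g=\sum_jj\,\chi(t_j)$ is even and has degree at most $2mN=O(p^{3/2})$. On $\mathcal A$ it satisfies $|g-j_*|\le1/K<1/2$. Let $u(y)=u_j$, where $j\in\{1,\dots,K\}$ is nearest to $y$. On $\mathcal A$ we then have $\langle u(y),z\rangle^2\ge p/4$, so $\mathbb E\langle u(y),z\rangle^2\ge p/80$. Inequality (5) gives $\alpha_c\le C/p$ for large $p$, which completes the proof of Theorem 3.5. ∎
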